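# Undecidability of ε-optimality for learning automata that seek a minimum weight connected dominating set with a running-average threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning automata are used to find a minimum weight connected dominating set (MCDS) when the vertex weights are random. The guarantee usually sought is ε-optimality: the probability of converging to the MCDS tends to one as the learning rate tends to zero. This paper studies the reward–inaction scheme that builds each set from a fixed root and rewards it when its current sampled weight is at most the average of all earlier sampled weights. It is proved that, on one fixed graph of maximum degree four, no algorithm can tell from the weight distributions whether this scheme is ε-optimal or succeeds with probability at most $1/100$ at every constant learning rate. On the ε-optimal instances, no computable function bounds how small a useful rate must be. For classical teams in a stationary environment, ε-optimal instances are constructed in which the reciprocal of every useful rate exceeds a tower of exponentials whose height is linear in the number of automata.

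**Keywords:** Connected dominating set; Stochastic graph; Learning automata; Learning rate; Undecidability

## 1. Introduction

A set of vertices is a connected dominating set (CDS) if it induces a connected subgraph and every other vertex has a neighbor in it. Such sets serve as routing backbones in wireless networks. Akbari Torkestani and Meybodi [1] posed the problem of finding a CDS of minimum expected weight (MCDS) when the weight distributions are unknown. Their algorithms reward a network of learning automata when the constructed set is light compared with a dynamic threshold, a device used earlier for shortest paths by Beigy and Meybodi [5]. Their analysis addresses two questions. Does a small enough learning rate make convergence to the optimum almost certain? Can such a rate be calculated from the tolerated error?

For one automaton in a stationary environment both answers are positive [12], and Lakshmivarahan and Thathachar [8] gave explicit bounds. Sastry et al. [13] studied teams with a common reward through their mean differential equation, which climbs the expected reward. Martin and Tilak [10] exposed a gap in proofs of ε-optimality for pursuit automata. Outside the theory of automata, Chen et al. [6] and Katz-Samuels et al. [7] gave explicit sample bounds for identifying the best set of an arbitrary family.

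The closest negative results concern other learning rules. Andrade et al. [3] proved that the noiseless replicator dynamics of general matrix games is Turing complete. Anagnostides et al. [2] gave exponential and doubly exponential lower bounds on convergence times in potential games. Li et al. [9] slowed down softmax policy gradient by a chain in which each delay amplifies the next, an idea also used in Section 5. Computing with piecewise constant derivatives, as is done below, goes back to Asarin et al. [4].

This paper shows that the two questions have no algorithmic answer for the running-average scheme defined in Section 2.2 (Theorem 1 and Corollary 1). In contrast with [3], the process is the actual random, discrete one, and all learners receive the same one-bit signal. The optimization problem itself is trivial, since it consists of choosing the lighter vertex from each of several pairs. Without a moving threshold, the required rate can still be non-elementarily small (Theorem 2).

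The scheme uses the CDS formation step of Algorithm 6 in [1], started from a fixed root, and the threshold described in line 07 of Fig. 3 there. It compares the *current* sampled weight with that threshold. Equations (4) and (6) of [1] instead keep a separate sample mean for every CDS, and no claim is made about that variant.

Section 2 gives the definitions and Section 3 the construction. Section 4 proves undecidability, Section 5 treats stationary environments, and Section 6 concludes.

## 2. Stochastic graphs, learning automata and counter machines

### 2.1. Stochastic graphs

A stochastic graph has independent random vertex weights, drawn afresh at each stage. Here every weight takes finitely many nonnegative rational values with rational probabilities.

The graph $G_n$ has cut vertices $c_0,\dots,c_n$, with one leaf attached to each of $c_0$ and $c_n$. For $1\le i\le n$, its $i$th *link* consists of two vertices $v_i^0,v_i^1$, each adjacent to $c_{i-1}$ and $c_i$. The minimal CDSs are
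$$\omega(\alpha)=\{c_0,\dots,c_n,v_1^{\alpha_1},\dots,v_n^{\alpha_n}\},\qquad \alpha\in\{0,1\}^n .$$

### 2.2. Learning automata

Start Algorithm 6 of [1] at $c_0$. It disables every action that dominates no new vertex, so its only free choices are between $v_i^0$ and $v_i^1$. It thus becomes a team of $n$ two-action automata. Let $p_i$ be the probability of action 1 in link $i$. Initially $p_i=1/2$ and $T_0=0$. With learning rate $a\in(0,1)$, stage $k$ is as follows.

- **Step 1 (CDS formation).** Choose the $\alpha_i$ independently with means $p_i$. Sample the total weight $W_k$ of $\omega(\alpha)$.
- **Step 2 (comparison).** Put $\beta_k=1$ if $W_k\le T_{k-1}$ and $\beta_k=0$ otherwise. Put $T_k=(W_1+\dots+W_k)/k$.
- **Step 3 (update).** Replace each $p_i$ by $p_i+a\beta_k(\alpha_i-p_i)$.

If $\omega(\alpha^*)$ is the unique MCDS, let $P(a)$ be the probability that $p\to\alpha^*$. The instance is *ε-optimal* if $P(a)\to1$ as $a\to0$.

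Let $D_i$ be the probability of reward given the past and $\alpha_i=1$, minus that given the past and $\alpha_i=0$. Then
$$E[\Delta p_i\mid\text{past}]=a\,p_i(1-p_i)D_i. \tag{1}$$
Write $u_i=\ln\frac{p_i}{1-p_i}$. Functions on the discrete cube are extended multilinearly, so $\partial_iF$ does not depend on $p_i$. We use the maximal inequality $\mathrm{Prob}[\sup_k X_k\ge c]\le E X_0/c$ for nonnegative supermartingales.

### 2.3. Counter machines

Fix a two-counter machine $U$ for which halting from the counter values $(N,0)$ is undecidable [11]. Each step either increments a counter, or tests it for zero and decrements it if it is positive.

We translate $U$ into a program with eight positive registers. Besides HALT, it has two kinds of instruction:

- an *addition* $y\leftarrow y+x$, whose *source* is $x$;
- a *comparison* of two sources $x,y$, whose successor depends on which is smaller.

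Group the registers into four pairs. A *tick* of $(x,x')$ performs $x\leftarrow x+x'$ and then $x'\leftarrow x'+x$. After $j$ ticks from $(1,1)$, the pair holds the Fibonacci numbers of indices $2j+1$ and $2j+2$. Represent each counter as the number of ticks of one pair minus that of another. It is zero exactly when the first entry of the former pair is smaller than the second entry of the latter. The input $N$ determines only the initial register values $r_x$.

Begin each step of $U$ by ticking all four pairs. A step then takes at most 11 instructions. Consequently:

**(R)** After $k$ instructions every register is at least $2^{\lfloor k/11\rfloor}$, and compared registers always differ by a factor of at least $3/2$.

## 3. The proposed construction

The numbers $|u_i|$ will store the registers. The threshold will act as a clock that switches between reward functions.

**Step 1. The automata.** Each instruction other than HALT has *control* automata in positions $0,1,2$. For each of its sources $x$ it also has control automata $3_x,\dots,7_x$. Write $0'$ for the position-0 automaton of the successor that applies when $x$ is the only source or the smaller one. HALT has a single control automaton $H$, in position 0. Let $S\ne H$ be the position-0 automaton of the first instruction.

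Add eight *register* automata, a *flag* $h$ and a *timer* $z$. All automata so far are called *working*. Finally add eight *guards*. The total number $n$ does not depend on $N$. An automaton is *on* if its action is 1, and the *control word* is the set of control automata that are on.

**Step 2. The expected weights.** Let $m_0(\alpha)$ be the linear form with coefficients
$$-1,\ -5,\ 1,\ -5,\ 3,\ 5,\ 1,\ 5$$
for control positions $0,\dots,7$, coefficient $-2$ for registers, and coefficient $-1$ for $h$. Let $A$ be one plus the sum of the absolute values of all its coefficients. Put $m=m_0+Y\alpha_z$, where the large integer $Y$ is chosen in Lemma 5. Let $\alpha^*$ minimize $m$ and have all guards on. In particular $\alpha_h^*=\alpha_H^*=1$.

**Step 3. The reward functions.** Functions $f_-$ and $f_+$ of the control word and the register actions are given by Table 1, for every instruction and source.

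**Table 1.** Values on control words. The subscript $x$ is omitted.

| Value | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $f_-$ | {0} | {0,1} | {1} | {1,2} | {2} | {2,3} | {3} | {3,4} | {4} |
| $f_+$ | {4} | {4,5} | {5} | {5,6} | {6} | {6,7} | {7} | {7,0′} | {0′} |

The following rules complete the table and take precedence over it.

- On $\{2\}$, $f_+=\alpha_x-\alpha_y/2$ for $y\leftarrow y+x$, and $f_+=\alpha_x+\alpha_y-2\alpha_x\alpha_y$ for a comparison.
- On $\{6_x\}$, $f_-=-\alpha_x$.
- In a comparison of $x$ and $y$, $f_-=-10$ on $\{2,3_x\}$ when $y$ is the only register on, and symmetrically.
- On $\{S\}$, $f_+=8$. On $\{H\}$, $f_+=-10$.
- All unspecified values are $-10$.

Put $L_0=\max(20,\max_x r_x)$, $K=100(L_0+n)$ and $L=3K$. Let $g$ be $K(2\alpha_H-1)$ plus the number of control and register automata that agree with $\alpha^*$. Define
$$F_\pm=(1-\alpha_h)f_\pm+\alpha_h g-\alpha_z,$$
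$$F_\circ=\alpha_S-\sum_{\text{control }i\ne S}\alpha_i-\sum_x r_x\alpha_x-K\alpha_h-\alpha_z .$$
Add constants to these three functions so that $F_-\le F_+\le F_\circ$. For each of them, all partial derivatives are at most $L$ in absolute value, and
$$|\partial_iF|\le L_0+2Kp_h\quad(i\ne h),\qquad \partial_hF\le -K/4\quad\text{if }u_H\le-2. \tag{2}$$

**Step 4. The distributions.** The next lemma is proved in Appendix A.

**Lemma 1.** *Let $m$ be a rational linear form on $\{0,1\}^\ell$. Let $F_{-J}\le\dots\le F_{J-1}$ be rational-valued functions on this cube. One can compute an integer $\theta>0$, a rational $\rho\in(0,1)$ and, for every sufficiently small rational $\eta>0$, weights for $c_0$ and $\ell$ links with the following property. Their total $W(\alpha)$ satisfies*
$$EW(\alpha)=\theta+m(\alpha),\qquad \mathrm{Prob}[W(\alpha)\le T]=\rho\,(1+\eta F_j(\alpha))\quad\text{if }\lfloor T\rfloor=\theta+j .$$

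Apply it to the working links with $J=Y+A+2$. Use $F_-$ for $j<0$, $F_+$ for $0\le j<A$, and $F_\circ$ for $j\ge A$. Call $[\theta-J,\theta+J)$ the *window*. Take $\eta$ so small that $\eta|F|\le1/4$ for all three functions and $24\eta(L+\theta+J)\le1/4$.

In a guard link, $v_i^1$ has weight 0, while $v_i^0$ has weight $\theta+J$ with probability $\eta'$ and weight 0 otherwise. The number $\eta'\in(0,\eta/16]$ is chosen last. The other cut vertices have weight 0 and the leaves have weight 1. The unique MCDS is then $\omega(\alpha^*)$.

## 4. Convergence results

**Theorem 1.** *There are an integer $n$ and an algorithm that, given $N$, outputs weight distributions on $G_n$ with a unique MCDS, such that the scheme of Section 2.2 has the following properties.*

*(a) If $U$ halts on $N$, then $P(a)\to1$ as $a\to0$.*

*(b) For every $a\in(0,1)$, if $U$ does not halt on $N$ within $\ln(1/a)$ steps, then $P(a)\le1/100$.*

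The proof has three parts. Lemmas 2 and 3 show that the process obeys integral equations up to a bounded error. Lemmas 4 and 5 show that every such approximate solution executes the program. Lemma 6 shows that the optimum is lost if the execution takes too long or the rate is too large.

Put $\Lambda=\frac14\ln(1/a)$.

**Lemma 2.** *For any reward rule, outside an event of probability $O(na^{1/5})$, every $i$ satisfies*
$$\Big|u_i(k)-a\sum_{j\le k}D_i(j)\Big|\le a^{1/4}$$
*for all $k\le a^{-1}\ln^2(1/a)$, up to and including the first $k$ with $|u_i(k)|>\Lambda$.*

**Proof.** We may assume that $a$ is small. While $|u_i|\le\Lambda$, both action probabilities are at least $a^{1/4}/2$. Expanding the logarithm gives
$$\Delta u_i=a\beta\Big(\frac{\alpha_i}{p_i}-\frac{1-\alpha_i}{1-p_i}\Big)+O(a^{3/2}).$$
The main term has conditional mean $aD_i$ and conditional variance at most $4a^{7/4}$. The remainders sum to $O(a^{1/2}\ln^2(1/a))$, and the variances sum to $O(a^{3/4}\ln^2(1/a))$. Apply Doob's inequality to the stopped martingale and take a union bound over $i$. □

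Let each stage last $a\rho\eta$ units of time. Between the ends of stages $k$ and $k+1$, keep $u_i$ constant and put $v(t)=t(T_k-\theta)$. Times are rounded to stages when necessary. The *regime* $\sigma(t)$ is $-$ if $v<0$, is $+$ if $0\le v<At$, and is $\circ$ otherwise.

Any measurable functions $u_i$ ($i$ working) and $v$ on an initial time interval determine $p$ and $\sigma$ in this way. Call them an *admissible path* if, throughout that interval,
$$\Big|u_i(t)-\int_0^t\partial_iF_\sigma(p)\Big|\le1,\qquad \Big|v(t)-\int_0^t m(p)\Big|\le1. \tag{3}$$

Let $M_k$ be the average of the conditional means of $W_1,\dots,W_k$, each given its past.

**Lemma 3.** *The following hold outside an event whose probability tends to zero with $a$, at a computable rate independent of $\eta'$.*

*(i) For all $k\ge a^{-1/2}$, $|T_k-M_k|\le1$ and $T_k$ is in the window.*

*(ii) For $t\le\ln(1/a)$, every guard satisfies $u_i(t)\ge\eta't/(2\eta)-o(1)$.*

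*(iii) For $t\le\ln(1/a)$, the inequalities (3) hold with $1/2$ in place of 1. For each $u_i$ this is asserted up to and including its first exit from $[-\Lambda,\Lambda]$.*

**Proof.** The weights are bounded independently of $\eta'$, and $M_k\in[\theta-A,\theta+Y+A]$. Azuma's inequality, summed over $k$, gives (i). The first $a^{-1/2}$ stages contribute only $o(1)$ to the estimates below.

In the window a guard has $D_i\in[\rho\eta'/2,\,2\rho\eta']$. Its log-odds thus drift at a speed between $\eta'/(2\eta)$ and $1/8$. Lemma 2 shows that they stay in $[-\Lambda,\Lambda]$ and gives (ii). Hence $\eta'\int(1-p_i)\le3\eta$ for each guard.

A working automaton has $D_i=\rho\eta\,\varphi\,\partial_iF_\sigma(p)$, where
$$\varphi=\prod_{\text{guards }j}\big(1-\eta'(1-p_j)\big).$$
Replacing $\varphi$ by 1 changes its integrated drift by at most $24\eta L\le1/4$. Lemma 2 now gives the claim for $u_i$.

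The guards change the integrated mean weight by at most $24\eta(\theta+J)\le1/4$. The martingale part of $v$ has variance $O(a\ln(1/a))$, so Doob's inequality gives the claim for $v$. □

In the next two lemmas, constants may depend on $N$ but not on $Y$. All of them are computable.

Let $\xi$ be the vector consisting of $v$ and the working $u_i$ with $i\ne z$. The *depth* of a coordinate is its absolute value. A sign pattern $s$ of $\xi$, written as a 0/1 vector, specifies actions $\alpha$ and a regime $\sigma\in\{-,+\}$. Put
$$d_i(s)=\partial_iF_\sigma(\alpha),\qquad d_v(s)=m_0(\alpha).$$
No component of $d$ depends on its own sign. Every component is bounded by $L$, so its multilinear extension is $2L$-Lipschitz in each variable. Write $p_v=1$ if $v\ge0$ and $p_v=0$ otherwise.

An *ideal path* $\bar\xi$ is continuous and piecewise linear, with velocity $d(s)$ whenever its sign pattern is $s$. It is *$D$-clean* if the following hold.

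- It lasts at most $e^{D/4}$, and all depths are at least $D$ at both ends.
- There are at most 24 times at which a coordinate vanishes.
- At each such time, one coordinate crosses zero with speed at least 1, and all others have depth at least $D$.

**Lemma 4.** *There is a constant $E$ with the following property. Let $\bar\xi$ be $D$-clean with $D\ge4E$. If*
$$\Big\|\xi(t)-\bar\xi(0)-\int_0^t d(p)\Big\|_\infty\le3 \tag{4}$$
*on an initial part of its time interval, then $\|\xi-\bar\xi\|_\infty\le E$ there.*

**Proof.** Let $e(t)=\|\bar\xi(0)+\int_0^td(p)-\bar\xi(t)\|_\infty$. This function is continuous and starts at zero. We argue as long as $e\le D/4-3$.

Cut the time interval at the midpoints between consecutive crossings. Consider a piece in which coordinate $j$ crosses, and let $e_0$ be the value of $e$ at its start. By linearity, $|\bar\xi_i|\ge D/2$ on the piece for $i\ne j$. Hence $p_i$ is within $e^{-D/4}$ of its ideal sign $s_i$. Together these discrepancies change any integrated component by at most $2Ln$.

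Since $d_j$ does not depend on $p_j$, it follows that $|\xi_j-\bar\xi_j|\le e_1:=e_0+2Ln+3$. Therefore
$$|p_j-s_j|\le\min\big(1,\exp(e_1-|\bar\xi_j|)\big).$$
The coordinate $\bar\xi_j$ has constant speed at least 1 on the piece, so this bound has integral at most $2e_1+2$. Thus $e\le e_1+2L(2e_1+2)$ on the piece.

Iterate this bound 24 times from zero and call the result $E-4$. As $E-4<D/4-3$, continuity shows that the provisional bound never fails. □

**Lemma 5.** *One can compute $Y\ge400$ such that every admissible path has the following properties on its domain, where $t_*=\sqrt Y$.*

*(i) $u_h(t_*)\le-t_*$.*

*(ii) If $U$ runs for more than $t+1$ steps, then $u_H\le-2$ on $[t_*,t]$.*

*(iii) If $U$ halts, then for every $\delta>0$ there is a time, independent of the path, after which $v\le0$ and $\sum_{i\text{ working}}|p_i-\alpha_i^*|\le\delta$.*

**Proof.** Throughout, $Y$ is sufficiently large.

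*Start-up.* The timer has drift $-1$ in every regime, so $|u_z+t|\le1$. Hence $\int_0^1p_z\ge1/9$ and $p_z(t)\le e^{1-t}$. Put
$$\psi(t)=Y\int_0^tp_z-\int_0^t(A-m_0(p)).$$
The second integrand lies in $[1,2A]$. By (3), the regime is $\circ$ when $\psi\ge1$ and is not $\circ$ when $\psi<-1$.

We have $\psi\ge1$ on $[1,Y/(20A)]$, and afterwards $\psi'\le-1/2$. So $\psi$ reaches $-2$ at a time $t_0\in[Y/(20A),3Y]$. The regime is $\circ$ on $[1,t_0-6]$ and is never $\circ$ after $t_0$. Since $F_\circ$ is affine,
$$u_i(t)=t\,\partial_iF_\circ+O(1)\quad(t\le t_0),\qquad v(t_0)=At_0+O(1). \tag{5}$$
This proves (i), and (ii) up to time $t_0$. After $t_0$ the integral of $Yp_z$ is at most 1. Hence (4) holds from any later starting time, with $\bar\xi(0)$ equal to the current value of $\xi$.

*One instruction.* Call a point *$D$-ready* for an instruction if:

- its control word is $\{0\}$, the registers and $h$ are off, and $v>0$;
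- all depths are at least $D$;
- for a comparison, the depths of the two sources differ by at least $D$.

Let $x$ be the only source, or the source of smaller depth. Suppose first that the successor is not HALT. We claim that the ideal path from a ready point follows Table 2.

**Table 2.** Successive states. A star means that register $x$ is on.

| Row | Regime | Control words | Slopes of $v$ | Crossing that ends each state |
|---|---|---|---|---|
| 1 | + | {0} | −1 | $v$ |
| 2 | − | {0}, {0,1}, {1}, {1,2} | −1, −6, −5, −4 | 1, 0, 2, 1 |
| 3 | − | {2} | 1 | $v$ |
| 4 | + | {2}, {2}\* | 1, −1 | $x$, $v$ |
| 5 | − | {2}\*, {2,3}\*, {3}\*, {3,4}\* | −1, −6, −7, −4 | 3, 2, 4, 3 |
| 6 | − | {4}\* | 1 | $v$ |
| 7 | + | {4}\*, {4,5}\*, {5}\*, {5,6}\* | 1, 6, 3, 4 | 5, 4, 6, 5 |
| 8 | + | {6}\* | −1 | $v$ |
| 9 | − | {6}\*, {6} | −1, 1 | $x$, $v$ |
| 10 | + | {6}, {6,7}, {7}, {7,0′} | 1, 6, 5, 4 | 7, 6, 0′, 7 |

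By the definition of $f_\pm$, the coordinate in the last column approaches zero at speed 1. Registers are at rest outside rows 4 and 9. Every other coordinate rests or moves away from zero, with the following exceptions.

- In the first state of row 4, the other source of a comparison also approaches zero at speed 1. It still has depth at least $D$ when $x$ crosses.
- In row 3, the position-3 automata of the instruction approach zero at speed 1. If row 2 lasted $\tau$, they gained depth at least $10\tau$ during it. Row 3 lasts at most $6\tau$, so their depth stays at least $D$.
- In row 8, automaton $7_x$ approaches zero at speed 1. The same estimate applies, using row 7.

By induction, each state lasts at least $D$, and the coordinate that has just crossed reaches depth at least $D$ during it. So at every crossing all other depths are at least $D$. This proves the claim.

If $x$ has depth $X$, each of the four states in rows 4 and 9 lasts exactly $X$. Thus $x$ ends off and at depth $X$ again. In an addition, the target moves outward at speed $1/2$ for time $2X$ and gains depth $X$. In a comparison, the other source loses depth $X$ and then regains it. The instruction is therefore executed exactly on the depths.

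After row 10 we have $v\ge16D$. Continue for time $2D$ in the state $\{0'\}$. There $v$ falls at speed 1, while $h$ and all control coordinates move outward at speed at least 1. They and $v$ end with depth at least $2D$. The path has 24 crossings.

If the successor is HALT, the state $\{7,H\}$ is reached in the same way. In it only $h$ moves inward, at a speed in $[1,L]$. When $h$ crosses, all other depths are at least $D/L$. Continue for time $D/(2L^2)$. At the end, $h$ and $H$ are on and all depths are at least $D/(2L^2)$.

*The whole run.* Put $D_k=(k+2)\sqrt Y$. We show by induction that after $k$ instructions the admissible path is $D_k$-ready for the correct instruction, and that its register depths are $t_0$ times the correct values, up to a relative error $\delta_k\le1/10$. By (5), this holds for $k=0$ with $\delta_0=O(1/Y)$.

Each state lasts at most twice the largest current depth, and all speeds are bounded. So for a constant $C$, depths and elapsed time are at most $C^{k+1}Y$ throughout instruction $k$. For large $Y$ this is at most $\exp(D_k/(8L^2))$, simultaneously for all $k$. The ideal path is therefore $D_k/(2L^2)$-clean, and Lemma 4 applies.

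Adding positive numbers does not increase relative error. By (R), we may take
$$\delta_{k+1}=\delta_k+\frac{E}{t_0\,2^{\lfloor k/11\rfloor}},$$
so $\sup_k\delta_k=O(1/Y)$. Again by (R), all register depths, and the differences of compared depths, are at least $t_02^{\lfloor k/11\rfloor}/4\ge D_k$ at every step $k$. The other depths end at least $2D_k-E\ge D_{k+1}$. This completes the induction.

Each instruction takes at least one unit of time. Before the instruction that leads to HALT, $u_H\le-D_k+E\le-2$. This proves (ii).

If $U$ halts, the path reaches $u_h,u_H\ge8$ within a bounded time. Whenever $u_h,u_H\ge5$, both probabilities exceed $0.99$, and every working drift points toward $\alpha^*$ with speed at least $1/2$ in both regimes $\pm$. The integrals in (3) for $h$ and $H$ therefore never fall below 7, so this situation persists. Since $m(\alpha^*)<0$, (iii) follows. □

**Lemma 6.** *(i) Suppose that $p_i\le a^2$ at some stage. The probability that automaton $i$ chooses action 1 again, during a period in which every action vector has reward probability at least $b>0$, is at most $a/b$.*

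*(ii) Let $\eta'\le1/16$. Suppose that at every stage the reward probability is nondecreasing in the actions of the eight guards, and its minimum over them is at least $1-8\eta'$ times its maximum. Then all guards converge to action 1 with probability at most $2^{-8}+256\eta'/a$.*

**Proof.** (i) Until action 1 is chosen, each stage multiplies $p_i$ by a factor of conditional mean at most $1-ab$. The probability in question is at most $\sum_{j\ge0}a^2(1-ab)^j$.

(ii) Let $\gamma$ be that maximum and let $Q=\prod p_i$. Products and sums are over the guards. If the reward probability were constant, $Q$ would have zero drift. On a reward, $|\Delta Q|\le a\sum|\alpha_i-p_i|$. Hence
$$E[\Delta Q\mid\text{past}]\le16a\eta'\gamma\sum p_i(1-p_i).$$
Each $p_i$ is a submartingale by (1), so
$$E[\Delta(p_i^2)\mid\text{past}]\ge E[(\Delta p_i)^2\mid\text{past}]\ge\tfrac12a^2\gamma\,p_i(1-p_i).$$
Thus $Q-(32\eta'/a)\sum p_i^2$ is a bounded supermartingale, and the bound follows. □

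**Proof of Theorem 1.** (b) First let $a$ be small, and put
$$t_1=t_*+\frac{16}{K}\ln(1/a),$$
so that $t_1+2<\ln(1/a)$. On a fixed time interval, Lemma 2 and $|D_i|\le1$ keep all log-odds inside $[-\Lambda,\Lambda]$. So Lemmas 3 and 5(i) give $u_h(t_*)\le-t_*$ with probability $1-o(1)$.

Let $\zeta\le t_1$ be the first time after $t_*$ at which one of the following occurs:

- $u_H>-2$ or $p_h>1/2$;
- $|u_i|>\Lambda$ for some working $i\ne h$;
- the threshold leaves the window;
- the time $t_1$ is reached.

By (1) and (2), $p_he^{K(t-t_*)/8}$, taken at the stages and stopped at $\zeta$, is a supermartingale. Outside a further event of probability $1/1000$, the stages up to $\zeta$ therefore satisfy
$$p_h(t)\le1000\,e^{-t_*}e^{-K(t-t_*)/8}. \tag{6}$$

After $t_*$, replace $u_h(t)$ by $u_h(t_*)+\int_{t_*}^t\partial_hF_\sigma(p)$. By (2), the new $p_h$ also satisfies (6). The replacement leaves $\partial_hF_\sigma$ unchanged. Since $t_*\ge20$, it changes each other integral in (3) by less than $1/2$. By Lemma 3, the modified path is admissible on $[0,\zeta]$.

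Lemma 5(ii) now gives $u_H(\zeta)\le-2$. By (2) and (6), every working $i\ne h$ satisfies
$$|u_i(\zeta)|\le L_0t_1+O(1)\le0.16\ln(1/a)+O(1)<\Lambda,$$
where the constants do not depend on $a$. Together with (6) and Lemma 3(i), this shows that $\zeta=t_1$. Hence $p_h(t_1)\le a^2$.

In the window all reward probabilities are at least $\rho/2$. By Lemmas 3(i) and 6(i), outside an event of probability $o(1)$, the flag never again chooses its optimal action. Thus $P(a)\le1/1000+o(1)$.

All these estimates are effective and independent of $\eta'$. So we can compute $a_0>0$ such that (b) holds for $a\le a_0$. Now choose $\eta'=\min(\eta/16,\,a_0/10^5)$. Turning a guard off leaves the weight unchanged with probability $1-\eta'$ and otherwise raises it. Lemma 6(ii) therefore applies whatever the threshold is, and gives $P(a)\le2^{-8}+256/10^5<1/100$ for all $a>a_0$.

(a) Let $V=\sum_i|p_i-\alpha_i^*|$, summed over all automata. Fix $\delta_0\in(0,1/100)$ so small that $V\le\delta_0$ forces the conditional mean weight to be at most $\theta$. Let $0<\delta<\delta_0$. By Lemmas 2, 3 and 5(iii), there is a fixed time at which $V\le\delta$ and $T_k\le\theta$ with probability $1-o(1)$.

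From then on, stop if $V>\delta_0$ or $|T_k-M_k|>1$. Before stopping, $M_k\le\theta+1$, so $T_k$ lies in the window and is at most $\theta+2<\theta+A$. The regime is thus $-$ or $+$, and every $D_i$ points toward $\alpha^*$ and is bounded away from zero. By (1), there is $c>0$ with
$$E[V(k+1)\mid\text{past}]\le(1-ca)V(k).$$
By the maximal inequality and Lemma 3(i), the process is never stopped and $V\to0$, with probability at least $1-\delta/\delta_0-o(1)$. Since $\delta$ is arbitrary, $P(a)\to1$. □

**Corollary 1.** *For the scheme of Section 2.2 on this fixed graph $G_n$, the following hold.*

*(i) No algorithm distinguishes the ε-optimal instances from those with $P(a)\le1/100$ for every $a$.*

*(ii) For every total computable function $\Phi$ from instances to positive integers, there is an ε-optimal instance $I$ with $P(a)\le1/100$ for every $a\ge1/\Phi(I)$.*

**Proof.** By Theorem 1, an algorithm as in (i) would decide whether $U$ halts. Suppose (ii) fails for $\Phi$, and let $I_N$ be the instance built from $N$. If $U$ halts on $N$, some $a\ge1/\Phi(I_N)$ has $P(a)>1/100$. Theorem 1(b) then bounds the halting time by $\ln\Phi(I_N)$, which again decides halting. □

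A stage changes each $p_i$ by at most $a$. At least $0.4/a$ stages are therefore needed before any CDS has choice probability $0.9$, the stopping level used in [1]. At the rates with $P(a)>1/100$, this sampling cost has no computable bound, even over ε-optimal instances. By comparison, Hoeffding's inequality shows that standard sampling finds the MCDS of $G_n$ with error probability $\varepsilon$ from $O((B/\Delta)^2\ln(n/\varepsilon))$ samples per vertex. Here $B$ bounds the weights and $\Delta$ is the smallest difference of means within a link.

## 5. Learning rates in stationary environments

Suppose now that the reward probability is a fixed function $R(\alpha)$, as it is under a constant threshold. This is the classical game of automata with common payoff [12,13]. Keep Step 3 and the initial values $p_i=1/2$. Let $P(a)$ be the probability of converging to the unique maximizer of $R$. Put $\mathrm{tow}(1)=2$ and $\mathrm{tow}(r+1)=2^{\mathrm{tow}(r)}$.

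**Theorem 2.** *For every sufficiently large $r$, there is a stationary environment for $20r+8$ two-action automata, with rational reward probabilities of $O(r)$ digits and a unique maximizer, such that $P(a)\to1$ as $a\to0$, but $P(a)\le1/100$ for every $a\ge1/\mathrm{tow}(r)$.*

For these data and a fixed error, the formula of [1, Theorem 3] would prescribe a rate of $2^{-O(r)}$.

**Proof.** Take eight guards and $2r$ groups of ten automata. Let $\Pi_j$ and $S_j$ be the product and the sum of the actions in group $j$, with $\Pi_0=1$ and $S_{2r+1}=0$. Put $\eta=1/(20r)$ and
$$F=\sum_{j=1}^{2r}\big(\Pi_j-(1-\Pi_{j-1})S_j\big),\qquad R=\tfrac12(1+\eta F)\prod_{\text{guards }i}\big(1-\eta'(1-\alpha_i)\big),$$
where $\eta'\le\eta/16$ is chosen below. The unique maximizer is the all-ones vector, and $R\ge1/8$.

Let a stage last $a\eta/2$ units of time, and evaluate $\Pi_j$ and $S_j$ at $p$. For $i$ in group $j$, the mean equation is
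$$u_i'=\varphi\cdot\Big((1+S_{j+1})\prod_{\substack{l\text{ in group }j\\ l\ne i}}p_l-(1-\Pi_{j-1})\Big), \tag{7}$$
where $\varphi\in[1/2,1]$ is as in Lemma 3. The guards have positive drifts bounded away from zero. The whole system is Lipschitz in $u$, in the maximum norm, with an absolute constant. By Lemma 2 and Gronwall's inequality, with probability $1-o(1)$ the process follows its solution on a fixed interval $[0,t]$ with error at most $a^{1/4}e^{O(t)}$.

*Convergence.* Suppose $1-\Pi_{j-1}$ is integrable along the solution, as it is for $j=1$. By (7), the log-odds in group $j$ are bounded below. The positive term in (7) is then bounded away from zero, so they grow linearly and $1-\Pi_j$ is integrable. The solution therefore tends to the all-ones vector. Near that vector all drifts are positive, and the supermartingale argument of Theorem 1(a) gives $P(a)\to1$.

*Delay in the mean equation.* By symmetry, the automata of group $j$ share a value $u_j$ along the solution. Let $\tau_j$ be the first time their probability reaches $0.6$. Then
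$$\tau_1\ge\frac{\ln1.5}{11\cdot0.6^9}>3.$$
For $j\ge2$, equation (7) gives $u_j(t)\le-0.4t$ on $[0,\tau_{j-1}]$. At all times $u_j'\le11e^{9u_j}$, so $(e^{-9u_j})'\ge-99$. Hence
$$\tau_j\ge\frac{e^{3.6\tau_{j-1}}-1}{99}\ge e^{\tau_{j-1}}.$$
In particular $u_j(r)\le-0.4r$ for all $j>r$. Consequently there is $a_0=2^{-O(r)}$, independent of $\eta'$, such that for $a\le a_0$ the random process has $S_j(r)\le e^{-r/3}$ for all $j>r$, with probability at least $0.999$.

*Delay in the random process.* Put $s_{r+1}=r$ and $s_{j+1}=e^{s_j}$. By (1) and (7), the drift of $S_j$ per unit time is always at most $110\,\Pi_j\le S_j^{10}$. It is at most $-S_j/3$ when $S_{j-1},S_j\le1/10$.

We show successively for $j>r$ that $S_j\le1/10$ on $[r,s_{j+1}]$, losing probability $O(e^{-r/24})$ for each $j$. On $[r,s_j]$, the process $S_je^{t/3}$ starts at most at 1 and is a supermartingale until $S_{j-1}$ or $S_j$ exceeds $1/10$. The inductive hypothesis excludes the former; for $j=r+1$ the interval is a single point. By the maximal inequality, outside an event of probability $e^{-r/6}$,
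$$S_j(t)\le e^{-t/6}\qquad(r\le t\le s_j). \tag{8}$$

Put $x=e^{-s_j/6}$. After $s_j$, stop when $S_j$ exceeds $x^{3/4}$. Up to time $s_{j+1}=x^{-6}$, its expected increase is at most $x^{7.5-6}\le x$. The probability of stopping by then is thus at most $2x^{1/4}\le2e^{-r/24}$. This completes the induction.

We have $s_{2r}\ge\mathrm{tow}(r)$. If $1/\mathrm{tow}(r)\le a\le a_0$, then (8) gives $S_{2r}(s_{2r})\le a^2$. Lemma 6(i) yields
$$P(a)\le0.001+O(re^{-r/24})+8a\le1/100,$$
for large $r$ and after decreasing $a_0$ by a constant factor if necessary. Finally take $\eta'=\min(\eta/16,\,a_0/10^5)$. Lemma 6(ii) covers all $a>a_0$. □

## 6. Conclusion

When the current sampled weight is compared with a running average, reward–inaction automata can execute an arbitrary counter program, even on a graph whose MCDS is found link by link. Their log-odds hold the data, the threshold drives the computation, and the learning rate limits how long it can last. For this scheme ε-optimality is undecidable, and no computable formula supplies an adequate constant rate on all ε-optimal instances. For teams in stationary environments, no elementary bound on the reciprocal rate suffices.

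The distributions used here are specially designed, and the results say nothing about typical network data. Two questions are left open: whether ε-optimality is decidable in stationary environments, and whether it is decidable on general graphs when a sample mean is kept for every CDS.

## Appendix A. Proof of Lemma 1

Write $m=\sum_i m_i\alpha_i$ and $s(\alpha)=\sum_i2^{i-1}\alpha_i$. Put $\pi=1-1/(8\ell)$, and choose a rational $\lambda>1$ with $\lambda^{2^\ell}\le1+1/(8\ell)$. Let $\theta$ be a large integer. Call a value *large* if it is at least $\theta+J$.

The vertex $v_i^1$ takes the value $2^iJ$ with probability $\pi$. The vertex $v_i^0$ takes the value 0 with probability $\pi\lambda^{-2^{i-1}}$. In each case the remaining probability lies in $[1/(8\ell),1/(4\ell)]$. Put it on the single value that gives $v_i^b$ the mean $\theta/(2\ell)+m_ib$. This value is at least $2\theta-O(1)$ as $\theta\to\infty$, so it is large.

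The integers $\theta+j-2Js(\alpha)$, for $-J\le j<J$ and $\alpha\in\{0,1\}^\ell$, are distinct. They fill an interval of positive integers ending at $\theta+J-1$. Prescribe the distribution function $\Psi$ of the weight of $c_0$ there by
$$\Psi\big(\theta+j-2Js(\alpha)\big)=\tfrac34\,\lambda^{-s(\alpha)}\big(1+\eta F_j(\alpha)\big).$$
For fixed $\alpha$ this is nondecreasing in $j$. For small $\eta$ it also increases between consecutive blocks, because $\lambda>1$, and its values lie in $[0.6,0.8]$.

Put the mass at or below the left end of the interval on 0. Put the mass above the right end on the single value that makes the mean $\theta/2$. Since $0.4(\theta+J)\le\theta/2$ for $\theta\ge4J$, this value is large. None of the requirements on $\theta$ depends on $\eta$.

The total mean is $\theta+m(\alpha)$. Let $\lfloor T\rfloor=\theta+j$. Then $W(\alpha)\le T$ exactly when no chosen link vertex takes its large value and $c_0$ has weight at most $\theta+j-2Js(\alpha)$. The first event has probability $\pi^\ell\lambda^{s(\alpha)+1-2^\ell}$. By independence,
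$$\mathrm{Prob}[W(\alpha)\le T]=\tfrac34\pi^\ell\lambda^{1-2^\ell}\big(1+\eta F_j(\alpha)\big),$$
which proves the lemma with $\rho=\frac34\pi^\ell\lambda^{1-2^\ell}$. □
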